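\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,booktabs,algorithm,fullpage}
\newtheorem{Def}{Definition}
\newtheorem{Con}{Condition}
\newtheorem{Mth}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Lem}{Lemma}
\newtheorem{prop}{Proposition}
\numberwithin{equation}{section}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cO}{\mathcal O}
\newcommand{\cD}{\mathcal D}
\newcommand{\HH}{\mathbb H}
\newcommand{\tn}{\widetilde n}
\newcommand{\tL}{\widetilde L}
\newcommand{\ii}{\mathrm i}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\DS}{\mathrm{DS}}
\newcommand{\wh}{\widehat}

\title{Local structural transfer learning of non-Gaussian DAGs from weak auxiliary domains: upper and lower bounds on sample sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
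\noindent Local structural transfer reconstructs a target linear directed acyclic graph (DAG) on $p$ nodes using $K$ auxiliary DAGs, each of which may resemble it at only some nodes. The existing guarantee requires the target and every auxiliary domain to carry a directional signal that is detectable on its own. We show that neither requirement is needed when each node is supported by a majority of the domains. We consider well-conditioned sub-Gaussian models with bounded $\ell_1$ row norms. The target has nonzero coefficients of size at least $\beta$ and non-Gaussianity at least $\nu_0\ge0$. Each node is placed correctly by all but $q$ auxiliary domains, through total effects of constant size and noises with non-Gaussianity of order $\nu$; the other datasets are arbitrary. Suppose that $q\le K/3$, and that $K$ is at most $\sqrt p$ and at most polynomial in the auxiliary sample size $\tn$. Then, up to constants, exact recovery from $n$ target observations is possible if and only if $n\gtrsim\beta^{-2}\log p$ and either $n\beta^2\nu_0^2\gtrsim\log p$ or
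$\tn\gtrsim\log p+\nu^{-2}\{K^{-1}\log p+(K^{-1}\log p)^{1/2}+q/K\}$.
Thus the target may be Gaussian while no auxiliary sample is large enough to orient an edge. The upper bound extends to any strict majority, and the estimator decides node by node whether to rely on the target.
\end{abstract}

\section{Introduction}

Directed acyclic graphs (DAGs) describe directional dependence in systems such as gene regulatory networks. In a linear model, non-Gaussian noise makes the DAG identifiable \citep{shimizu06}, and high-dimensional recovery was studied by \citet{wang20} and \citet{zhao22}. For one sub-Gaussian sample, \citet{oh25} obtained the optimal order $d_{\rm in}\log(p/d_{\rm in})$ in the dimension $p$ and the in-degree $d_{\rm in}$. The cost also grows as the noise approaches normality. For two variables, \citet{jin26} showed that, when the noise scales do not reveal the direction, orienting an edge of strength $\beta$ takes of order $(\beta\nu)^{-2}$ observations, where $\nu$ is his measure of non-Gaussianity. A small study may therefore detect associations that it cannot orient.

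Related studies can supply the directions. \citet{ren23} introduced a node-level similarity, under which an auxiliary DAG need only place one node correctly relative to the topological layers of the target. Their main result, Theorem 3, proves exact recovery when the target sample size satisfies
\begin{equation}\label{old}
n\gtrsim (T^{1/(\tau-2)}+d_0^3)\{\log(p\vee n)\}^{3/(1-2\eta)}.
\end{equation}
Here $T$ is the number of layers, $d_0$ is the column sparsity of the precision matrix, $\tau>2$ and $0<\eta<1/2$. The theorem also assumes irrepresentability, detectability of the informative domains, and a distance covariance gap above the noise level in the target and in each auxiliary domain. We show in Proposition~\ref{dcov} that, under these assumptions, the target sample already suffices. So it remains to determine when node-level transfer solves a problem that no single domain can solve.

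Gains from several datasets have been studied under a causal order common to all of them \citep{shimizu12,chen21,chang26}. In particular, \citet{chen21} showed that equal-variance Gaussian tasks can be pooled when their union support is small, and that they can identify a task which is not identifiable alone. Node-level similarity provides neither a common order nor common edges. The survey of \citet{guo26} lists minimax rates under heterogeneity, and robustness to misspecified sites, as open problems.

This paper makes three contributions. All concern well-conditioned sub-Gaussian models with bounded $\ell_1$ row norms, in which an informative domain places a non-leaf node through a total effect of constant size.

First, we construct an estimator that pools evidence too weak to be used in any one domain. Suppose that each node is supported by a strict majority of polynomially many auxiliary domains, whose sample size meets the explicit bound \eqref{aux}. Then of order $\beta^{-2}\log p$ target observations suffice, where $\beta$ bounds the nonzero target coefficients from below. The target may be Gaussian, and no irrepresentability or detectability condition is used. Nodes that lack a majority are still placed correctly if their target noise is sufficiently non-Gaussian. The Frobenius error bound of \citet[Theorem 3]{ren23} also improves by a factor $\sqrt{\log p}$.

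Second, we prove lower bounds for the target and auxiliary sample sizes jointly. They match the upper bounds up to constants when at most a third of the domains are unreliable at each node, $K\le\sqrt p$, and the auxiliary noises are comparably non-Gaussian (Corollary~\ref{phase}).

Third, we show that the majority cannot be dispensed with. If half of the domains may be unreliable at a node, unlimited auxiliary data do not reduce the order of the minimax target sample size.

Several ingredients come from earlier work. The layers are those of \citet{zhao22}, and node-level similarity and voting are due to \citet{ren23}. Our population statistic builds on the observation behind ancestor regression \citep{sb23}: the residual of a variable on all the others involves only its own noise and those of its children. We combine it with derivatives of the log characteristic function \citep{yeredor00} and the roots-of-unity formula for cumulants \citep{good75}. We also use constrained $\ell_1$ estimation \citep{cai11} and debiasing \citep{zhang14}. Square-root gains from signals of unknown sign are classical in testing \citep{ingster03,szabo23}, and corruption of whole datasets was studied by \citet{qiao18}.

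\section{DAG similarity measures}

\subsection{Preliminaries}

\textbf{Notation.} Fix $M\ge1$ and $\alpha\in(0,1/2]$. The positive constants $c,C$ depend only on $(M,\alpha)$ and may change from line to line. Let $p\ge3$ and $0<\delta\le1/8$, and put
\[
L=\log(p/\delta),\qquad \tL=\log(pK/\delta).
\]
For a matrix, $\|\cdot\|_{\max}$ is the largest absolute entry and $\|\cdot\|_{1,\infty}$ is the largest column $\ell_1$ norm. The $j$th unit vector is $\mathbf e_j$. Let $\HH$ be the $L^2$ space of complex functions on $[-M^{-1/2},M^{-1/2}]$ under the uniform probability measure, with real inner product $\langle f,g\rangle=\mathrm{Re}\int f\bar g$ and norm $\|\cdot\|$. For $v\in\HH^p$, write $\|v\|_1=\sum_i\|v_i\|$ and $\|v\|_\infty=\max_i\|v_i\|$.

\medskip\noindent\textbf{DAG model.} Let $x=Bx+\epsilon\in\mathbb R^p$, where the noises $\epsilon_j$ are independent and centered with variances $\sigma_j^2$. The entry $\beta_{jl}$ of $B$ is nonzero exactly when $l\to j$ is an edge of the DAG. The entry $a_{lj}$ of $A=(I-B)^{-1}$ is the total effect of $j$ on $l$. It vanishes unless $l=j$ or $l$ belongs to the set $\mathrm{de}_j$ of descendants of $j$. With $\Omega=\mathrm{diag}(\sigma_j^2)$, the covariance matrix $\Sigma$ has inverse $\Theta=(I-B)^\top\Omega^{-1}(I-B)$.

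We call the model \emph{regular} if the eigenvalues of $\Sigma$ lie in $[1/M,M]$, each $\epsilon_j/\sigma_j$ has sub-Gaussian norm at most $M$, and each row of $\Theta$ and of $I-B$ has $\ell_1$ norm at most $M$. Then $\sigma_j^2\in[1/M,M]$, and each $x_j$ has sub-Gaussian norm at most $C$.

\medskip\noindent\textbf{Non-Gaussianity.} The characteristic function $\phi_j$ of $\epsilon_j$ satisfies $|\phi_j(u)-1|\le1/2$ for $|u|\le1/\sigma_j$. On this interval let $\psi_j=\log\phi_j$. For a regular model define
\[
\nu_j=\|\psi_j'''\|,\qquad \bar\nu_j=\sup_{|u|\le1/\sigma_j}|\psi_j'''(u)|.
\]
We have $\nu_j\le\bar\nu_j\le C$. If $\nu_j=0$, all cumulants of order three or more vanish. Hence $\nu_j>0$ for every non-Gaussian noise, including symmetric and discrete ones.

\medskip\noindent\textbf{Topological layers.} In the target DAG $\cG_0$, with edge set $\mathcal E_0$, let $t_j$ be the length of the longest directed path starting at $j$. Put $\cA_t=\{j:t_j=t\}$ and $\cS_t=\{j:t_j\ge t\}$, and let $T$ be the number of nonempty layers. The precision matrix of $x_{\cS_t}$ is $\Theta^{\cS_t}$, and $d_t$ is the largest number of nonzero entries in one of its columns.

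\subsection{Node-level similarity with signal strength}

A superscript $(k)$ refers to auxiliary domain $k\in[K]$. Let $\nu\in(0,1]$, $\bar\nu\ge\nu$ and $d\ge1$.

\begin{Def}[Informative domain]\label{inf}
Domain $k$ is \emph{node-$j$ informative} if its sample is i.i.d.\ from a regular model with $\max_i\bar\nu_i^{(k)}\le\bar\nu$ and at most $d$ nonzero entries in each column of $\Theta^{(k)}$, and
\begin{itemize}
\item[(i)] $\mathrm{de}_j^{(k)}\cap\cS_{t_j}=\emptyset$;
\item[(ii)] if $t_j\ge1$, then $\nu_j^{(k)}\ge\nu$ and $|a_{lj}^{(k)}|\ge\alpha$ for some $l\in\cA_{t_j-1}$.
\end{itemize}
The set of node-$j$ informative domains is denoted by $\cK_j$.
\end{Def}

Parts (i) and (ii) are Definition 1(c) of \citet{ren23} with strengths attached. The node $l$, the edges, their signs and the noise laws may all vary with $k$. Apart from the total effect in (ii), auxiliary effects may be arbitrarily weak. The set $\cS_t$ need not be ancestral in an auxiliary DAG, so its variables may be confounded there. The bounds $d$ and $\bar\nu$ impose no restriction if $d=p$ and $\bar\nu$ is a large constant.

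\section{Transfer DAG learning}

We observe $n$ target rows and at least $\tn\ge1$ rows from each auxiliary domain. The procedure takes $M,\alpha,\beta,\nu,\delta$ as inputs. Its constants $C_0,C_1,c_1,c_2,\tau_0,r_0,\xi_0$ depend only on $(M,\alpha)$ and are chosen in the proofs.

\subsection{Generic framework}

Let $x^1,x^2,x^3$ be independent rows from one domain and let $\omega=e^{2\pi\ii/3}$. Put $\tilde x=x^1+\omega x^2+\omega^2x^3$ and $x^+=x^1+x^2+x^3$. Define elements of $\HH^p$ by
\[
H_{jl}(u)=\frac1{3\ii}\,\tilde x\,\tilde x_j\tilde x_l\exp(\ii ux_j^+),\qquad h_{jl}=EH_{jl},\qquad \zeta_{jl}=\Theta h_{jl},
\]
and let $\Gamma_{jl}\in\HH$ be the $j$th coordinate of $\zeta_{jl}$. This coordinate detects total effects without knowledge of a causal order.

\begin{prop}\label{ident}
In a regular model, let $\varphi_j$ be the characteristic function of $x_j$. Then
\[
\Gamma_{jl}=a_{lj}\,\sigma_j^{-2}\varphi_j^3\,\psi_j''',\qquad \|\Gamma_{jj}\|\ge\frac{\nu_j}{8M},\qquad \|\zeta_{jl}\|_1\le M^4\max_i\bar\nu_i .
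\]
\end{prop}

We use the following result of \citet[Corollary 4.1]{minsker15}. Let $Y_1,\dots,Y_N$ be i.i.d.\ in a separable Hilbert space with $E\|Y_1\|^2\le V$, and let $1\le u\le cN$. The geometric median of order $u$ block means is within $C\sqrt{Vu/N}$ of $EY_1$ with probability at least $1-e^{-u}$. We call it the \emph{median of means at level $u$}.

A \emph{pilot at level $\ell$} is computed from $m\ge C_0\ell$ rows as follows. Let $\wh\Sigma$ be the sample second-moment matrix. Estimate each coordinate of $h_{jl}$ by the median of means at level $5\ell$ over disjoint triples, giving $\wh h_{jl}$. With $\lambda=C_0\sqrt{\ell/m}$, define
\[
\DS(\wh\Sigma,h)\in\arg\min\{\|v\|_1:\|\wh\Sigma v-h\|_\infty\le\lambda\},
\]
taken to be zero if the program is infeasible. For $h\in\HH^p$ the minimization may be restricted to the finite-dimensional span of the coordinates of $h$. The pilot consists of $\wh\Sigma$, $\wh\theta_j=\DS(\wh\Sigma,\mathbf e_j)\in\mathbb R^p$ and $\wh\zeta_{jl}=\DS(\wh\Sigma,\wh h_{jl})$.

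Algorithm~\ref{alg} builds the layers from the bottom. The target decides the nodes at which its own signal is verifiably strong, and the auxiliary domains decide the rest.

\begin{algorithm}[htb]
\caption{Local structural transfer with pooled votes}\label{alg}
\begin{enumerate}
\item Compute the target pilot at level $L$. Put $\wh\Gamma_{jl}=(\wh\zeta_{jl})_j$, $\lambda_0=2M\lambda$ and $\mathcal R=\{j:\|\wh\Gamma_{jj}\|\ge4\lambda_0/\beta\}$. If $n<C_0L$, put $\mathcal R=\emptyset$.
\item Start with $S=[p]$ and $t=0$. While $S\ne\emptyset$:
\begin{itemize}
\item[(a)] put $j\in S\cap\mathcal R$ in $\wh\cA_t$ if $\|\wh\Gamma_{jl}\|\le\lambda_0$ for all $l\in S\setminus\{j\}$;
\item[(b)] put $j\in S\setminus\mathcal R$ in $\wh\cA_t$ if the vote of Section~\ref{vote} accepts $(j,S)$;
\item[(c)] if $\wh\cA_t=\emptyset$, set $\wh\cA_t=S$; remove $\wh\cA_t$ from $S$ and increase $t$ by one.
\end{itemize}
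\item For each $j$, let $U$ be the union of the estimated layers above $j$. The estimated parents of $j$ are the coordinates of the target estimate $\DS(\wh\Sigma_{UU},\wh\Sigma_{Uj})$ that exceed $\beta/2$ in absolute value. This defines $\wh\cG_0$. Least squares on these parents defines $\wh B$.
\end{enumerate}
\end{algorithm}

\subsection{Local structural transfer}\label{vote}

In each auxiliary domain, compute a pilot at level $\tL$ from $\lfloor\tn/2\rfloor$ rows. From the other rows form two batches of $N=\lfloor\tn/12\rfloor$ disjoint triples. We omit the superscript $(k)$.

\medskip\noindent\textbf{Screening.} A weak domain cannot afford to search all $p$ nodes for a descendant of $j$. Join distinct nodes $i,l$ when $|\wh\Sigma_{il}|>2\tau_0$, and let $\cD_j$ be the ball of radius $2r_0+1$ about $j$ in this graph. Lemma~\ref{screen} shows that $\cD_j$ has bounded size and contains every $l$ with $|a_{lj}|\ge\alpha$, even if $\Sigma_{jl}=0$. Put $I=(\cD_j\cap S)\setminus\{j\}$.

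\medskip\noindent\textbf{Debiasing.} For each triple compute
\[
Y_{jl}=\wh\theta_j^\top H_{jl}-\wh\zeta_{jl}^\top\{x^1(x^1)^\top\wh\theta_j-\mathbf e_j\}\in\HH .
\]
The form of the vote depends on $\xi=N\nu^2$, the signal available in one domain. Write $\gamma=\alpha\nu/(8M)$.

\medskip\noindent\textbf{Hard votes, for $\xi\ge\xi_0$.} A domain objects if, for some $l\in I$, the median of means of $Y_{jl}$ over the first batch, at level $c_2\xi$, has norm above $\gamma/2$. We accept $(j,S)$ if fewer than $K/2$ domains object.

\medskip\noindent\textbf{Soft votes, for $\xi<\xi_0$.} Divide the values $Y_{jl}$ of the first batch by $C_1\sqrt N$, and replace those of norm above one by zero. Add the results in order, stopping when the sum first has norm at least one or the batch ends. Call this sum $W_l$, and obtain $W_l'$ from the second batch in the same way. The vote of the domain is
\[
V=|I|^{-1}\sum_{l\in I}\langle W_l,W_l'\rangle\in[-4,4],
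\]
with $V=0$ if $I=\emptyset$. We accept $(j,S)$ if $K^{-1}\sum_kV^{(k)}\le c_1\xi/4$.

The inner product removes the unknown sign and shape of the signal, so that different domains do not cancel. Boundedness limits the influence of a misleading domain. We obtain it by stopping the sum because, by Wald's identity, stopping keeps the mean proportional to the mean of a summand. Clipping the completed sum would not.

\subsection{Theoretical properties}

For an integer $0\le q<K/2$, define
\begin{equation}\label{Psi}
\Delta=K-2q,\qquad \Psi=\frac L\Delta+\sqrt{\frac L\Delta}+\log\frac K\Delta .
\end{equation}

\begin{Con}\label{c1}
The target sample is i.i.d.\ from a regular model with $\max_t\|\Theta^{\cS_t}\|_{1,\infty}\le M$. Its nonzero coefficients have absolute value at least $\beta\in(0,1]$.
\end{Con}

\begin{Con}\label{c2}
The $K$ auxiliary samples are generated independently. Those in a set $\cO\subseteq[K]$ are then replaced by arbitrary datasets. The set $\cO$ and the replacements may be random and may depend on all the data. Definition~\ref{inf} refers to the samples before replacement.
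\end{Con}

\begin{Con}\label{c3}
For some $q<K/2$ and a sufficiently large constant $C$, each node $j$ satisfies at least one of the following.
\begin{itemize}
\item[(a)] Almost surely $|\cK_j\setminus\cO|\ge K-q$. Also $K\le\tn^M$ and
\begin{equation}\label{aux}
\tn\ge C\left\{\frac{\Psi}{\nu^2}+\tL\min\left(\frac{\bar\nu^2}{\nu^2},\frac d\nu\right)\right\}.
\end{equation}
\item[(b)] The target noise satisfies $n\beta^2\nu_j^2\ge CL$.
\end{itemize}
\end{Con}

Up to the value of $M$, the first sentence of Condition~\ref{c1} is the target part of Condition 1 of \citet{ren23}. Indeed, for $j\in\cA_t$, row $j$ of $I-B$ is $\sigma_j^2$ times row $j$ of $\Theta^{\cS_t}$, padded with zeros. Their setting has $\cO=\emptyset$ and also restricts $K$ to polynomial growth. The algorithm is not told $q$, $d$, $\bar\nu$, the sets $\cK_j$, or which part of Condition~\ref{c3} holds at a node.

\subsubsection{Exact recovery}

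\begin{Mth}[\bf Layer recovery]\label{layers}
Under Conditions \ref{c1}--\ref{c3}, with probability at least $1-\delta$, Algorithm~\ref{alg} returns $\wh\cA_t=\cA_t$ for all $0\le t<T$.
\end{Mth}

\begin{Mth}[\bf Graph recovery and estimation]\label{graph}
Suppose that Conditions \ref{c1}--\ref{c3} hold and $n\ge CL/\beta^2$ for a sufficiently large $C$. There is an event $\mathcal F$ of probability at least $1-\delta$ on which $\wh\cG_0=\cG_0$, and
\[
E\big(\|\wh B-B\|_F^2\,1_{\mathcal F}\big)\le 4M^4|\mathcal E_0|/n .
\]
\end{Mth}

If every node satisfies (a), the layers need no target data, and the target sample size in Theorem~\ref{graph} does not involve non-Gaussianity. If every node satisfies (b), both theorems hold for arbitrary auxiliary data.

\subsubsection{Lower bounds}

Let $\mathcal P$ be the class of data distributions satisfying Conditions \ref{c1} and \ref{c2}, with $\tn$ rows per auxiliary domain, in which every node has $\nu_j\ge\nu_0$ and $|\cK_j\setminus\cO|\ge K-q$. Here any $0\le q\le K$ is allowed.

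\begin{Mth}[\bf Necessary sample sizes]\label{lower}
There are universal constants $M_0,C_*\ge1$ and $c>0$ with the following property. Let $M\ge M_0$, $\beta\le1/2$, $0\le\nu_0\le c$, $\nu\le c$, $\bar\nu\ge C_*\nu$ and $d\ge2$. Suppose that some estimator recovers $\cG_0$ with probability at least $1-\delta$ throughout $\mathcal P$. Then:
\begin{itemize}
\item[(i)] $n\ge cL/\beta^2$.
\item[(ii)] If $n\beta^2\nu_0^2\le cL$, then $q<K/2$ and
\[
\tn\nu^2\ge c\left(\frac L\Delta+\sqrt{\frac L\Delta}+\frac qK\right).
\]
If in addition $K\le\sqrt p$, then $\tn\ge c\log p$.
\item[(iii)] If $n\beta^2\nu_0^2\le c$, then $\tn\nu^2\ge c\Psi$.
\end{itemize}
\end{Mth}

Replaced datasets are used only for the terms $q/K$ and $\log(K/\Delta)$. The other bounds, including $q<K/2$, hold when $\cO=\emptyset$ and all domains are regular. For $q\le K/3$ we have $\Delta\asymp K$ and $\log(K/\Delta)\asymp q/K$. Theorems~\ref{graph} and \ref{lower} therefore give the following.

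\begin{Cor}[\bf Sharp sample-size region]\label{phase}
In the parameter range of Theorem~\ref{lower}, let $q\le K/3$, $K\le\min(\sqrt p,\tn^M)$, $\bar\nu=C_*\nu$ and $1/p\le\delta\le1/8$. Consider the requirement that $n\gtrsim\beta^{-2}\log p$ and
\[
n\beta^2\nu_0^2\gtrsim\log p\quad\text{or}\quad
\tn\gtrsim\log p+\frac1{\nu^2}\left(\frac{\log p}K+\sqrt{\frac{\log p}K}+\frac qK\right).
\]
With large constants it is sufficient, and with small constants it is necessary, for exact recovery with probability at least $1-\delta$ throughout $\mathcal P$.
\end{Cor}

For example, let $\beta$ be constant, $\nu_0=\nu=p^{-1/4}$, $K=\lfloor\sqrt p\rfloor$ and $q\le p^{1/4}$. Every target-only method needs $n\gtrsim\sqrt p\log p$, by Theorem~\ref{lower} with $q=K$. Algorithm~\ref{alg} succeeds with $n\asymp\log p$ and $\tn\asymp p^{1/4}\sqrt{\log p}$. Here $\tn\nu^2\to0$. By \eqref{block} below, the worst-case probability of orienting even one edge from one auxiliary sample tends to $1/2$.

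\subsubsection{Theoretical comparisons}

\citet{ren23} measure the target signal by distance covariance, and the threshold in their theorem uses the population gap. Such a gap can serve as a third alternative in Condition~\ref{c3}. Let $e_{j,S}$ be the population least squares residual of $x_j$ on $x_{S\setminus\{j\}}$ in the target.

\begin{prop}\label{dcov}
Let $n\ge CL$. Suppose we are given a set $\mathcal J\subseteq[p]$ and numbers $\varrho_t\ge C\sqrt{d_tL/n}$, $0\le t<T$, with $C$ sufficiently large, such that
\[
\max_{l\in\cS_t\setminus\{j\}}\mathrm{dcov}^2(e_{j,\cS_t},x_l)\ge\varrho_t\qquad(j\in\mathcal J,\ t<t_j).
\]
Then the nodes of $\mathcal J$ can be decided by a target-only test, and Theorems~\ref{layers} and \ref{graph} hold with Condition~\ref{c3} required only outside $\mathcal J$.
\end{prop}

Let $\rho_{0,t}^2$ be the gap in Condition 5 of \citet{ren23}. That condition and \eqref{old} give
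\[
\rho_{0,t}^2\ge C(d_t^{3/2}n^{-1/2})^{1/3}(n^{-\eta})^{2/3}=C\sqrt{d_t/n}\;n^{(1-2\eta)/3}\ge C\sqrt{d_t/n}\,\log p .
\]
So Proposition~\ref{dcov} applies with $\mathcal J=[p]$, $\varrho_t=\rho_{0,t}^2$ and $\delta=1/p$. With the constant in their minimum-coefficient assumption taken large, this yields the conclusion of their Theorem 3 without auxiliary data and without their Conditions 2--4. Table~\ref{tab} compares the guarantees. The absence of a degree factor is consistent with \citet{oh25}, since Condition~\ref{c1} forces $d_{\rm in}\le M/\beta$.

\begin{table}[htb]
\centering\small
\caption{Guarantees up to constants, with $\delta=1/p$. Every row also requires $n\gtrsim\beta^{-2}\log p$.}\label{tab}
\medskip
\begin{tabular}{llll}
\toprule
& Further target requirement & Auxiliary requirement & $\|\wh B-B\|_F^2$\\
\midrule
Ren et al., Theorem 3 & \eqref{old} and a gap & a gap in each domain & $|\mathcal E_0|\log p/n$\\
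Proposition~\ref{dcov} & a smaller gap & none & $|\mathcal E_0|/n$\\
Theorem~\ref{graph}, case (b) & $n\beta^2\min_j\nu_j^2\gtrsim\log p$ & none & $|\mathcal E_0|/n$\\
Theorem~\ref{graph}, case (a) & none & Condition~\ref{c3}(a) & $|\mathcal E_0|/n$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

With a majority at every node and enough auxiliary data, structural transfer reduces the target's task to variable selection. In the regime of Corollary~\ref{phase}, the cost of orientation per auxiliary domain first falls like $1/K$ and then like $1/\sqrt K$, until it reaches a floor set by the fraction of unreliable domains.

Some questions remain. The strength $\alpha$ is fixed, and our constants grow quickly as it decreases, because the screening bound is $\exp\{O(\log^2(1/\alpha))\}$. When $\bar\nu\gg\nu$, we do not know whether the second term of \eqref{aux} is necessary. When $q/K\to1/2$, the term $\log(K/\Delta)$ is shown to be necessary only under Theorem~\ref{lower}(iii). The thresholds use bounds on population quantities, and we have not studied their numerical calibration. Parameter transfer, which can lower the cost of variable selection under additional assumptions, is not considered.

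\appendix
\section{Supporting Information: proofs of the upper bounds}

\subsection{Proof of Proposition \ref{ident}}

Define $\tilde\epsilon$ and $\epsilon^+$ from three copies of the noise, so that $\tilde x=A\tilde\epsilon$ and $x^+=A\epsilon^+$. The pairs $(\tilde\epsilon_r,\epsilon_r^+)$ are independent over $r$. A cyclic shift of the copies multiplies $\tilde\epsilon_r$ by $\omega$ and fixes $\epsilon_r^+$. Hence $E\tilde\epsilon_r^{\,b}e^{\ii v\epsilon_r^+}=0$ for $b=1,2$. With $m_b=E\epsilon_r^be^{\ii v\epsilon_r}=\ii^{-b}\phi_r^{(b)}(v)$, expanding the cube gives, for $|v|\le1/\sigma_r$,
\[
E\tilde\epsilon_r^{\,3}e^{\ii v\epsilon_r^+}=3(m_3m_0^2-3m_2m_1m_0+2m_1^3)=3\ii\,\phi_r(v)^3\psi_r'''(v).
\]
For $|u|\le M^{-1/2}$ we have $|a_{jr}u|\le1/\sigma_r$, because $a_{jr}^2\sigma_r^2\le\Sigma_{jj}\le M$. Expand the three linear factors of $H_{jl}$ in $\tilde\epsilon$. Only terms with three equal indices survive. Since $\varphi_j(u)=\prod_r\phi_r(a_{jr}u)$,
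\[
h_{jl}(u)=\varphi_j(u)^3\sum_r A\mathbf e_r\,a_{jr}a_{lr}\psi_r'''(a_{jr}u).
\]
Using $\Theta A=(I-B)^\top\Omega^{-1}$,
\[
(\zeta_{jl})_i(u)=\varphi_j(u)^3\sum_r(I-B)_{ri}\,\sigma_r^{-2}a_{jr}a_{lr}\psi_r'''(a_{jr}u).
\]
No child of $j$ is an ancestor of $j$, so $(I-B)_{rj}a_{jr}=1\{r=j\}$. This proves the formula for $\Gamma_{jl}$. The lower bound follows from $|\varphi_j(u)|\ge1-\Sigma_{jj}u^2/2\ge1/2$. Finally, $\sum_ra_{jr}^2\le M\Sigma_{jj}\le M^2$, and likewise for $l$. The row bound on $I-B$ and the Cauchy--Schwarz inequality give the bound on $\|\zeta_{jl}\|_1$. \qed

\subsection{Three lemmas}

\begin{Lem}[Pilot]\label{pilot}
Let $C_0$ be large and $\ell\ge L$. For a pilot from a regular model, the following holds with probability at least $1-2e^{-2\ell}$. We have $\|\wh\Sigma-\Sigma\|_{\max}\le\lambda$. For each pair $(\wh v,v)$ of the form $(\wh\theta_j,\theta_j)$, where $\theta_j=\Theta\mathbf e_j$, or $(\wh\zeta_{jl},\zeta_{jl})$,
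\begin{equation}\label{ds}
\begin{gathered}
\|\wh v\|_1\le\|v\|_1,\qquad \|\Sigma(\wh v-v)\|_\infty\le2\lambda,\\
\|\wh v-v\|_\infty\le2M\lambda,\qquad \|\wh v-v\|_1\le4M\|v\|_0\lambda .
\end{gathered}
\end{equation}
Under Condition~\ref{c1}, the same bounds hold on this event within each $U=\cS_t$, for $\DS(\wh\Sigma_{UU},\mathbf e_j)$ with $j\in U$, and for $\DS(\wh\Sigma_{UU},\wh\Sigma_{Uj})$ with $j\in\cA_{t-1}$.
\end{Lem}

\begin{proof}
The coordinates of $H_{jl}$ have bounded second moments. Bernstein's inequality, the median-of-means bound and a union bound show that all entries of $\wh\Sigma-\Sigma$ and all $p^3$ coordinates of the $\wh h_{jl}-h_{jl}$ have size at most $C\sqrt{\ell/m}$, with the stated probability.

In each case $v$ solves a system $\Sigma v=h$ with $\|v\|_1\le C$ and $\|\Sigma^{-1}\|_{1,\infty}\le M$. In the last case $v$ is row $j$ of $B$ restricted to $U$, because $U$ contains all parents and no descendant of $j$. For large $C_0$,
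\[
\|\wh\Sigma-\Sigma\|_{\max}\|v\|_1+\|\wh h-h\|_\infty\le\lambda .
\]
So $v$ is feasible, which gives the first bound. The second follows from
$\Sigma(\wh v-v)=(\Sigma-\wh\Sigma)\wh v+(\wh\Sigma\wh v-\wh h)+(\wh h-h)$.
Multiplying by $\Sigma^{-1}$ gives the third. By the first bound, the $\ell_1$ error off the support of $v$ is at most that on the support. This gives the fourth.
\end{proof}

The next lemma is in the spirit of the decay bounds of \citet{demko84} for inverses of sparse matrices.

\begin{Lem}[Screening]\label{screen}
One can choose $\tau_0\asymp\alpha^2$ and $r_0\asymp\log(1/\alpha)$, with factors depending only on $M$, so that the following holds. In a regular model with $\|\wh\Sigma-\Sigma\|_{\max}\le\tau_0$, every $j$ satisfies
\[
\{l:|a_{lj}|\ge\alpha\}\subseteq\cD_j,\qquad |\cD_j|\le s:=(1+M^2/\tau_0^2)^{2r_0+1}.
\]
\end{Lem}

\begin{proof}
Adjacent nodes have $|\Sigma_{il}|>\tau_0$, and the rows of $\Sigma$ have Euclidean norm at most $M$. So degrees are at most $M^2/\tau_0^2$, which bounds $|\cD_j|$. Distinct nonadjacent nodes have $|\Sigma_{il}|\le3\tau_0$.

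Let $w^\top$ be row $j$ of $I-B$. Then $\Sigma w=\mathrm{cov}(x,\epsilon_j)=\sigma_j^2A\mathbf e_j$, which vanishes at the parents of $j$. Let $w_{>m}$, $w_{=m}$ and $w_{\le m}$ be the restrictions of $w$ according to graph distance from $j$, and put $b_m=\|w_{>m}\|_2^2$. The vector $w_{>m}$ is supported on the parents, so $w_{>m}^\top\Sigma w=0$. Edges between the two parts join only the shells $m$ and $m+1$. Since $\|w\|_1\le M$, for $m\ge1$,
\begin{align*}
b_m/M\le-w_{>m}^\top\Sigma w_{\le m}
&\le M\|w_{=m+1}\|_2\|w_{=m}\|_2+3\tau_0M^2\\
&\le\tfrac M2(b_{m-1}-b_{m+1})+3\tau_0M^2 .
\end{align*}
Put $\vartheta=M^2/(M^2+2)$. As $b_{m+1}\le b_m$, we get $b_{m+1}\le\vartheta b_{m-1}+3(1-\vartheta)\tau_0M^3$. Hence $b_{2r_0}\le\vartheta^{r_0}M^2+3\tau_0M^3$. A node $l\notin\cD_j$ has no neighbor within distance $2r_0$ of $j$, so
\[
|a_{lj}|=\sigma_j^{-2}|(\Sigma w)_l|\le M\big(3\tau_0M+Mb_{2r_0}^{1/2}\big).
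\]
This is less than $\alpha$ for suitable $\tau_0$ and $r_0$ of the stated orders.
\end{proof}

\begin{Lem}[Stopped sum]\label{wald}
Let $Z_1,\dots,Z_N\in\HH$ be i.i.d.\ with mean $\mu$, $\|Z_i\|\le1$ and $E\|Z_i\|^2\le1/(8N)$. Let $W$ be their sum, stopped when its norm first reaches one or at time $N$. Then $\|W\|\le2$ and
\[
\tfrac14\min(N\|\mu\|,1)\le\|EW\|\le N\|\mu\| .
\]
\end{Lem}

\begin{proof}
The bound on $\|W\|$ is immediate. Let $\varsigma$ be the stopping time. The event $\{\varsigma\ge i\}$ is independent of $Z_i$, so $EW=\mu E\varsigma$. This proves the upper bound. For $\mu\ne0$, put $i_0=\min\{N,\lceil1/(2\|\mu\|)\rceil\}$. By Doob's inequality, with probability at least $1/2$ all centered partial sums have norm below $1/2$. On that event $\varsigma\ge i_0$, because $i\|\mu\|<1/2$ for $i<i_0$. So $E\varsigma\ge i_0/2$.
\end{proof}

\subsection{Proof of Theorem \ref{layers}}

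It suffices to show that, for all pairs $(j,\cS_t)$ with $t\le t_j$, Step 2 accepts exactly when $t=t_j$. The theorem then follows by induction on $t$. These pairs are nonrandom, and there are at most $p^2$ of them.

\medskip\noindent\emph{Step 1: target decisions.} If $n<C_0L$, no node satisfies (b) and $\mathcal R=\emptyset$. Otherwise Lemma~\ref{pilot} gives $\max_{j,l}\|\wh\Gamma_{jl}-\Gamma_{jl}\|\le\lambda_0$ outside an event of probability $\delta/4$. Let $j\in\mathcal R$, so that $\|\Gamma_{jj}\|\ge3\lambda_0/\beta$.

If $t=t_j$, then $\Gamma_{jl}=0$ for all $l\in\cS_t\setminus\{j\}$, and $j$ is accepted. If $t<t_j$, then $j$ has a child $l\in\cA_{t_j-1}\subseteq\cS_t$. Layers strictly decrease along edges, so this edge is the only directed path from $j$ to $l$. Thus $|a_{lj}|\ge\beta$ and $\|\wh\Gamma_{jl}\|\ge2\lambda_0$, and $j$ is rejected.

A node satisfying (b) has $\|\Gamma_{jj}\|\ge\nu_j/(8M)\ge5\lambda_0/\beta$ and lies in $\mathcal R$. It remains to analyze the vote for nodes satisfying (a).

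\medskip\noindent\emph{Step 2: one informative domain.} We work with the samples before replacement. By \eqref{aux}, $\tn\ge C\tL$, so the auxiliary value of $\lambda$ is at most $\tau_0$. Outside an event of probability $2Ke^{-2\tL}\le\delta/4$, Lemmas~\ref{pilot} and \ref{screen} apply in every domain that is informative for some node. Condition on such pilots.

The $\ell_1$ norms of $\wh\theta_j$ and $\wh\zeta_{jl}$ are at most $C$. By Minkowski's inequality, each moment of $\|Y_{jl}\|$ is bounded by a constant depending only on $M$ and its order. Choose $C_1\ge1$ so that $E\|Y_{jl}\|^2\le C_1^2/8$. From $h_{jl}=\Sigma\zeta_{jl}$, $\mathbf e_j=\Sigma\theta_j$ and $\Gamma_{jl}=\theta_j^\top h_{jl}$,
\[
EY_{jl}-\Gamma_{jl}=(\zeta_{jl}-\wh\zeta_{jl})^\top\Sigma(\wh\theta_j-\theta_j).
\]
Apply H\"older's inequality with $\Sigma$ attached to either factor. By \eqref{ds} and Proposition~\ref{ident}, the norm of this bias is at most $C\min(\bar\nu\lambda,d\lambda^2)$.

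Truncating $Y_{jl}$ at norm $C_1\sqrt N$ changes its mean by at most $E\|Y_{jl}\|^{b+1}N^{-b/2}$, where we take $b=1+M/2$. Since $\Psi\ge K^{-1/2}\ge\tn^{-M/2}$, \eqref{aux} makes $\nu^2$ at least a large multiple of $\tn^{-b}$. Thus, for any constant $\varepsilon\in(0,1/4]$, a large enough constant in \eqref{aux} places both the mean and the truncated mean of $Y_{jl}$ within $\varepsilon\gamma$ of $\Gamma_{jl}$.

For $k\in\cK_j$ and $S=\cS_t$, Definition~\ref{inf}, Proposition~\ref{ident} and Lemma~\ref{screen} give $|I|\le s$ and
\begin{equation}\label{dich}
\Gamma_{jl}^{(k)}=0\ \text{ for all }l\in I\text{ if }t=t_j;\qquad
\|\Gamma_{jl}^{(k)}\|\ge\gamma\ \text{ for some }l\in I\text{ if }t<t_j .
\end{equation}

\medskip\noindent\emph{Step 3: hard votes.} The median-of-means error at level $c_2\xi$ is at most $C\sqrt{c_2}\,\nu$. Choose $c_2$ small enough that this level is admissible and the error is below $\gamma/4$. Set $\xi_0=2\log(2es)/c_2$. By \eqref{dich}, the domains in $\cK_j$ err independently, each with probability at most $se^{-c_2\xi}$.

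By \eqref{aux} and $\xi\ge\xi_0$, we have $c_2\xi\ge\log(2es)+8\Psi$. Using $\binom Km\le(eK/m)^m$ with $m=\lceil\Delta/2\rceil$, the probability of at least $\Delta/2$ errors is at most
\[
\big(2eKse^{-c_2\xi}/\Delta\big)^{\Delta/2}\le e^{-4L}.
\]
Otherwise fewer than $q+\Delta/2=K/2$ observed votes are wrong, whatever $\cO$ is, and the decision is correct.

\medskip\noindent\emph{Step 4: soft votes.} Let $\bar V^{(k)}$ be the vote before replacement. The two batches are independent, so $E\bar V^{(k)}$ is the average of $\|EW_l\|^2$ over $l\in I$. For $k\in\cK_j$, Lemma~\ref{wald} and \eqref{dich} give
\[
0\le E\bar V^{(k)}\le\varepsilon^2\xi\quad(t=t_j),\qquad
E\bar V^{(k)}\ge\frac1{16s}\min\Big(\frac{N\gamma^2}{4C_1^2},1\Big)\ge c_1\xi\quad(t<t_j),
\]
where $c_1=(16s)^{-1}\min\{\alpha^2/(16MC_1)^2,1/\xi_0\}$. This constant does not depend on $\varepsilon$, so we may take $\varepsilon^2\le c_1/8$. Since $|\cK_j|>K/2$, the quantity $K^{-1}\sum_{k\in\cK_j}E\bar V^{(k)}$ is at most $c_1\xi/8$ in the first case and at least $c_1\xi/2$ in the second.

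All votes lie in $[-4,4]$, and at most $q$ indices lie outside $\cK_j\setminus\cO$. By Hoeffding's inequality, with probability at least $1-2e^{-4L}$,
\[
\Big|\frac1K\sum_{k=1}^KV^{(k)}-\frac1K\sum_{k\in\cK_j}E\bar V^{(k)}\Big|\le\frac{8q}K+12\sqrt{\frac LK}\le12\Psi ,
\]
where we used $2q/K\le\log(K/\Delta)$. By \eqref{aux}, this is less than $c_1\xi/8$, so the decision is correct.

The total failure probability is at most $\delta/4+\delta/4+2p^2e^{-4L}\le3\delta/4$. \qed

\subsection{Proof of Theorem \ref{graph}}

Let $\mathcal F$ be the event just constructed, which includes the target pilot event. On $\mathcal F$ the layers are correct. By Lemma~\ref{pilot}, the coefficient estimates in Step 3 of Algorithm~\ref{alg} have error at most $2M\lambda<\beta/2$. Hence all parent sets are correct.

Let $P$ be the parent set of $j$. Then $|P|\le M/\beta$, so $\|\wh\Sigma_{PP}-\Sigma_{PP}\|_{\rm op}\le M\lambda/\beta\le1/(2M)$ on $\mathcal F$. The least squares error in row $j$ therefore has norm at most $2M\|n^{-1}\sum_{i=1}^nx_P^i\epsilon_j^i\|_2$. Since $\epsilon_j$ is independent of $x_P$, the expected squared norm of this average is at most $M^2|P|/n$. Summing over $j$ completes the proof. \qed

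\subsection{Proof of Proposition \ref{dcov}}

Compute a pilot at level $L$ from half of the target rows. For $S=\cS_t$, let $\wh v=\DS(\wh\Sigma_{SS},\mathbf e_j)$ and $\wh e=\wh v^\top x_S/\wh v_j$. By \eqref{ds}, $\|\wh v-\Theta^S\mathbf e_j\|_2\le C\sqrt{d_t}\lambda$ and $\wh v_j\ge1/(2M)$. So, given the pilot, $E(\wh e-e_{j,S})^2\le Cd_t\lambda^2$ and $E\wh e^{\,4}\le C$. For four independent copies of a pair $(e,z)$,
\[
\mathrm{dcov}^2(e,z)=E\big\{|e^1-e^2|\,(|z^1-z^2|+|z^3-z^4|-2|z^1-z^3|)\big\}.
\]
By the Cauchy--Schwarz inequality, replacing $e_{j,S}$ by $\wh e$ changes $\mathrm{dcov}^2(e_{j,S},x_l)$ by at most $C\sqrt{d_t}\lambda$. Estimate the expectation by the median of means at level $5L$, over quadruples from the other half. Outside an event of probability $3e^{-2L}\le\delta/4$, the total error is at most $C\sqrt{d_tL/n}<\varrho_t/2$ for all $(j,l,t)$.

Accept $j\in\mathcal J$ at step $t$ if all its estimates are at most $\varrho_t/2$. This is correct for $t<t_j$ by assumption. It is correct for $t=t_j$ because then $e_{j,S}=\epsilon_j$ is independent of $x_{S\setminus\{j\}}$. The rest of the two proofs is unchanged. \qed

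\section{Supporting Information: proof of Theorem \ref{lower}}

All constants in this section are universal. Write $D(P\|Q)=\log\int(dP/dQ)^2dQ$. This divergence is additive over products and dominates the Kullback--Leibler divergence. The Pinsker and Bretagnolle--Huber inequalities therefore give $\TV\le\sqrt{D/2}$ and $1-\TV\ge e^{-D}/2$.

\subsection{A testing bound}

Let $P_0,\dots,P_J$ be laws of the target sample with distinct graphs. Let $Q_0,\dots,Q_J$ be laws of the auxiliary data such that each $P_i\otimes Q_i$ is a mixture of members of $\mathcal P$ with target law $P_i$. Let $Q_i'$ satisfy $\TV(Q_i,Q_i')\le1/8$; unless stated otherwise, $Q_i'=Q_i$.

For some $i\ge1$, the estimator returns graph $i$ with probability at most $\delta/J$ under $P_0\otimes Q_0$. It does so with probability at least $3/4$ under $P_i\otimes Q_i'$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{test}
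\max_{i\ge1}\{D(P_i\|P_0)+D(Q_i'\|Q_0)\}\ge\log\frac J{2\delta}.
\end{equation}
The right side is at least $L/8$ if $J\ge p/3$ or $J\ge p^{1/8}$.

\subsection{Building blocks}

Let $f_0$ be the standard normal density and put
\[
f_v=f_0(1+vg),\qquad g(z)=\tfrac{e^2}6\,(2e^{-3/2}\sin z-\sin2z).
\]
Then $|g|\le2$ and $|g'|\le4$. For $|v|\le1/4$, $f_v$ is a density with characteristic function $e^{-u^2/2}\{1+\ii v\kappa(u)\}$, where $\kappa(u)=(2\sinh u-\sinh2u)/6$. It has mean zero and variance one. On $[-1,1]$, the third derivative of its log characteristic function is $\ii v\kappa'''+O(v^2)$, and $|\kappa'''|\ge1$. So for small $|v|$, a noise $\sigma z$ with $z\sim f_v$ and $\sigma^2\in[3/4,1]$ has $|v|/4\le\nu_j\le\bar\nu_j\le C|v|$.

We use $v=4\nu_0$ in the target and $|v|=4\nu$ in the auxiliary domains, which determines $C_*$. Nodes not mentioned are isolated, and noises have unit variance unless stated otherwise. All graphs below have components of at most three nodes and coefficients at most $1/2$. Thus all the regularity bounds hold with a universal $M_0$.

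\medskip\noindent\emph{Adding an edge.} We have $|f_v(z-a)/f_v(z)-1|\le3|e^{az-a^2/2}-1|+2|a|$. So a shift by $a$ has chi-square divergence at most $C(e^{a^2}-1)$. Average over $a=bz'$ with $z'\sim f_v\le\frac32f_0$. It follows that adding an edge of weight $b\le1/2$ from a root to an isolated node costs, per row,
\begin{equation}\label{add}
D\le Cb^2 .
\end{equation}

\noindent\emph{Reversing an edge.} A \emph{forward pair} is $x_1=z_1$, $x_2=bz_1+\sqrt{1-b^2}z_2$, with $z_1,z_2$ i.i.d.\ from $f_v$. A \emph{backward pair} exchanges $x_1$ and $x_2$. Let $\Phi$ be the centered Gaussian law with their common covariance. Relative to $\Phi$, their densities are $\prod_{i=1}^2\{1+vg(z_i)\}$ and $\prod_{i=1}^2\{1+vg(z_i')\}$, where $z'$ is $z$ rotated by the angle $\arcsin b$. Both are at least $1/4$, and they differ by at most $C|v|b\|z\|_2$. So reversal costs, per row,
\begin{equation}\label{rev}
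D\le Cb^2v^2 .
\end{equation}

\noindent\emph{Hiding the sign.} Let $F_\to$ be the law of $\tn$ rows of a forward pair with $b=1/2$ and $v=\pm4\nu$, where one fair sign is drawn for the whole block. Define $F_\leftarrow$ likewise, and put $y=\tn\nu^2$. We claim that
\begin{equation}\label{block}
D(F_\leftarrow\|F_\to)\le C\min(y,y^2),\quad \TV(F_\leftarrow,F_\to)\le Cy,\quad 1-\TV(F_\leftarrow,F_\to)\ge e^{-Cy}.
\end{equation}
The bound $D\le Cy$ follows from \eqref{rev} and joint convexity of the chi-square divergence. Now let $y\le1$. The density of $F_\to$ relative to $\Phi^{\otimes\tn}$ is $f=\frac12\sum_\pm\prod_{i=1}^{2\tn}\{1\pm vg(z_i)\}$. The arithmetic--geometric mean inequality gives $f\ge(1-4v^2)^{\tn}\ge c$. With $a=v^2\int g^2f_0$,
\[
\int(f-1)^2d\Phi^{\otimes\tn}=\tfrac12\{(1+a)^{2\tn}+(1-a)^{2\tn}\}-1\le\cosh(2\tn a)-1\le Cy^2 .
\]
The density $f'$ of $F_\leftarrow$ obeys the same bound, so $\int(f'-f)^2/f\,d\Phi^{\otimes\tn}\le Cy^2$. This proves the first claim, and Pinsker's inequality gives the second. The third follows from the second for small $y$, and from the Bretagnolle--Huber inequality otherwise.

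\subsection{Part (i)}

Let $P_0$ have the single edge $1\to2$ of weight $1/2$. For $1\le i\le p-2$, let $P_i$ also have the edge $1\to i+2$ of weight $\beta$. These graphs have the same layers. Give every auxiliary domain the single edge $1\to2$ of weight $1/2$. It is then informative for every node under every hypothesis. Now \eqref{test} and \eqref{add} give $Cn\beta^2\ge L/8$.

\subsection{Part (ii)}

Take $J=\lfloor p/2\rfloor$ disjoint pairs of nodes. Under $P_0$ all are forward pairs with $b=\beta$, and under $P_i$ only pair $i$ is reversed. By \eqref{rev} and the assumption, $D(P_i\|P_0)\le L/16$. So \eqref{test} requires
\begin{equation}\label{need}
\max_iD(Q_i'\|Q_0)\ge L/16
\end{equation}
for every admissible choice of auxiliary laws. In the first three constructions, each domain has independent blocks $F_\to$ or $F_\leftarrow$ on these pairs. A domain is informative for both nodes of a pair when it orients that pair as the target does.

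\medskip\noindent\emph{A majority is necessary.} Suppose $q\ge K/2$. Under all hypotheses, let $\lceil K/2\rceil$ domains have all pairs forward and let the others have all pairs backward. Each node has at most $q$ uninformative domains. But $Q_i=Q_0$, which contradicts \eqref{need}.

\medskip\noindent\emph{The terms in $L/\Delta$.} Let $q$ domains have all pairs forward, let $q$ have all pairs backward, and let the other $\Delta$ follow the target. By \eqref{block} and \eqref{need}, $C\Delta\min(y,y^2)\ge L/16$. Hence $y\ge c(L/\Delta+\sqrt{L/\Delta})$.

\medskip\noindent\emph{The term $q/K$.} Let $q\ge1$, and let all domains follow the target before replacement. Under hypothesis $0$, replace nothing. Under hypothesis $i$, couple block $i$ of each domain maximally with a draw from $F_\to$, independently across domains. Substitute these draws if at most $q$ of them differ from the originals, and otherwise do nothing. By \eqref{block} and Markov's inequality, $\TV(Q_i,Q_0)\le CKy/q$. If this were at most $1/8$, we could take $Q_i'=Q_0$ and contradict \eqref{need}. So $y\ge cq/K$.

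\medskip\noindent\emph{The term $\log p$.} Let $K\le\sqrt p$. Since $\tn\ge1$, we may assume that $p$ exceeds a universal constant. Use only $J=\lceil p^{1/8}\rceil$ target pairs; \eqref{need} still holds. Assign to pair $i$ its own set $U_i$ of $\lceil p^{3/4}\rceil$ nodes that are isolated in the target. In each auxiliary domain, independently for each $i$, the parent node of target pair $i$ sends one edge of weight $1/2$ to a uniformly chosen node of $U_i$. There are no other auxiliary edges. Every domain is then informative for every node.

Consider the columns of pair $i$ and $U_i$, and compare their law with the law having no edges. Under the latter, the likelihood ratios for two different endpoints are conditionally independent given the parent column, each with mean one. By \eqref{add}, the divergence over all $K$ domains is at most
\[
K\log\{1+(e^{C\tn}-1)/|U_i|\}\le p^{-1/4}e^{C\tn},
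\]
for either orientation of the pair. The other columns are independent of these and have the same law under $Q_0$ and $Q_i$. If $C\tn\le(\log p)/8$, it follows that $\TV(Q_i,Q_0)\le1/8$, again contradicting \eqref{need}.

\subsection{Part (iii)}

By (ii), it remains to show that $y\ge c\log(K/\Delta)$. We adapt the two-point argument for Huber contamination \citep{cgr18} to a fixed number of replaced datasets. Use one target pair, forward under $P_0$ and backward under $P_1$. By \eqref{rev}, $\TV(P_0,P_1)\le1/8$.

Put $o=1-\TV(F_\to,F_\leftarrow)$. There are probability laws $G_*,G_\to,G_\leftarrow$ with
\[
F_\to=oG_*+(1-o)G_\to,\qquad F_\leftarrow=oG_*+(1-o)G_\leftarrow .
\]
Suppose that $y\le c\log(K/\Delta)$ with $c$ small. By \eqref{block},
\[
o\ge\sqrt{\Delta/K}\ge\frac{2\Delta}{K+\Delta}=\frac\Delta{K-q}.
\]
Let all domains follow the target, and choose $\cO$ uniformly among the sets of size $q$. Label each block outside $\cO$ by its mixture component, drawn from the conditional law given the block. The number $X$ of labels $*$ is binomial with parameters $K-q$ and $o$, and has mean at least $\Delta$. A binomial variable is at least the integer part of its mean with probability at least $1/2$ \citep{kaas80}. So $X\ge\Delta$ with probability at least $1/2$.

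When $X\ge\Delta$, replace the blocks in $\cO$, in random order, by $X-\Delta$ draws from $G_*$ and $K-q-X$ draws from the component of the opposite orientation. These numbers add up to $q$. Given $X$, the observed blocks are then a uniformly random arrangement of $K-q-X$ independent draws from each of $G_\to$ and $G_\leftarrow$, and $2X-\Delta$ from $G_*$. This law, and the law of $X$, are the same under both hypotheses. Hence $\TV(Q_0,Q_1)\le1/2$.

The two error probabilities of any estimator therefore add up to at least $1-1/2-1/8=3/8>2\delta$, a contradiction. \qed

\end{document}
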